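\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A direct comparison of pivotal sampling and multinomial sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Chauvet and Ruiz-Gazen that pivotal sampling is at least as efficient as multinomial sampling. It uses only the unbiasedness of the design and the sign of one covariance, and it expresses the gain in variance as a sum of squares. Two small examples illustrate the result and its scope.
\end{abstract}

\section{Introduction}

\noindent Pivotal sampling \citep{dev:til:98,sri:01} draws a sample of fixed size with prescribed inclusion probabilities, through a succession of duels between two units. It is a standard tool for spreading a sample over space \citep{gra:lun:sch:12}. It has lately been applied to approximate Carath\'eodory theorems \citep{tin:26} and to the sparsification of probability vectors \citep{wan:li:26}.

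\medskip
\noindent The last two applications rest on Theorem 1 of \citet{cha:rui:17}: for every variable of interest, the variance of the Horvitz-Thompson (HT) estimator under ordered pivotal sampling is at most that of the Hansen-Hurwitz (HH) estimator under multinomial sampling. In surveys, this inequality provides the consistency of the HT-estimator and a conservative estimator of its variance. Our purpose is to simplify its proof.

\medskip
\noindent The original argument groups the units into $2n-1$ clusters, where $n$ is the sample size, and represents both designs as two-stage procedures \citep{cha:12}. It then runs an induction on two variance recursions, whose proof is not included in the preprint. \citet[Appendix E.5]{wan:li:26} write out a complete proof, which also passes through the clustered population. The inequality can alternatively be deduced from the theory of stable polynomials, by combining the strong Rayleigh property of pivotal sampling \citep{bra:jon:12} with the log-concavity of homogeneous stable polynomials \citep[see][]{ana:ove:vin:18}.

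\medskip
\noindent We use none of these tools. We expand the variance over the successive draws, and observe that a draw is correlated with the sum of the later ones only through the loser of its duel. The winner and the loser have a non-positive covariance, because one of the two is always the same fixed unit. Two ingredients are borrowed. The first is the martingale property of the algorithm \citep{dev:til:98}, in the form given by \citet[Proposition 1]{cha:15}, which we prove again. The second is the classical step which compares stratified and unstratified draws with replacement \citep[see for example][]{dou:cap:mou:05}. The successive draws also serve for variance estimation in \citet{cha:leg:21}, a paper which we could not consult and which may contain related covariance calculations.

\medskip
\noindent Section \ref{sec:not} fixes the notations, and Section \ref{sec:alg} describes the two designs. The theorem is proved in Section \ref{sec:comp}, and followed by its consequences. Section \ref{sec:num} contains the examples.

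\section{Notations} \label{sec:not}

\noindent The units of the population $U=\{1,\ldots,N\}$ have probabilities $\pi_k \in (0,1]$, whose sum $n$ is an integer. For a real variable $y$, let $t_y=\sum_{k \in U} y_k$ and $\check{y}_k=y_k/\pi_k$. Under either design, $t_y$ is estimated by the sum of $\check{y}$ over the $n$ draws. This estimator is written $\hat{t}_y^{ops}$ for ordered pivotal sampling, and $\hat{t}_y^{ms}$ for multinomial sampling. The symbols $E$, $V$ and $\Cov$ refer to the sampling design.

\medskip
\noindent Let $C_k=\pi_1+\cdots+\pi_k$ and $C_0=0$. For $i=1,\ldots,n$, the cross-border unit $k_i$ is defined by $C_{k_i-1}<i \leq C_{k_i}$, and we put
\[
a_i=i-C_{k_i-1}, \qquad b_i=C_{k_i}-i, \qquad \alpha_i=\frac{a_i}{1-b_i}.
\]
Since $a_i>0$ and $a_i+b_i=\pi_{k_i}\leq 1$, we have $0 \leq b_i<1$ and $0<\alpha_i \leq 1$. Also, $k_1<\cdots<k_n=N$ and $b_n=0$. We set $k_0=0$ and $b_0=0$. None of these quantities is random.

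\section{Sampling Algorithms} \label{sec:alg}

\noindent Algorithm \ref{alg:ops} describes ordered pivotal sampling. It is Algorithm 1 of \citet{cha:rui:17}, with the recursion written as a loop. We write $\mathcal{G}_i$ for the history of its first $i$ steps.

\begin{algorithm}[htb!]
Let $L_0$ be any unit; it carries the weight $b_0=0$. For $i=1,\ldots,n$:
\begin{itemize}
\item Draw $H_i$ among $L_{i-1},k_{i-1}+1,\ldots,k_i-1$, proportionally to the weights $b_{i-1},\pi_{k_{i-1}+1},\ldots,\pi_{k_i-1}$. These weights add up to $1-a_i$. (If $a_i=1$, then $\pi_{k_i}=1$ and $b_i=0$, and we put $H_i=k_i$.)
\item Decide the duel between $H_i$ and $k_i$ with an independent coin:
\[
(F_i,L_i)=\begin{cases}
(H_i,k_i) & \text{with probability } 1-\alpha_i,\\
(k_i,H_i) & \text{with probability } \alpha_i.
\end{cases}
\]
The winner $F_i$ enters the sample. The loser $L_i$ passes to the next step with the weight $b_i$.
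\end{itemize}
The estimator is $\hat{t}_y^{ops}=\sum_{i=1}^n \check{y}_{F_i}$.
\caption{Ordered pivotal sampling} \label{alg:ops}
\end{algorithm}

\medskip
\noindent Under multinomial sampling, the $n$ draws are independent with the common distribution $(\pi_k/n)_{k \in U}$. Hence
\begin{equation} \label{eq:ms}
V(\hat{t}_y^{ms})=\sum_{k \in U} \pi_k \left(\check{y}_k-\frac{t_y}{n}\right)^2.
\end{equation}

\noindent Proposition \ref{prop:unb} is the familiar fact that, after any step of Algorithm \ref{alg:ops}, the remaining draws are unbiased for the remaining population.

\begin{prop} \label{prop:unb}
For any real numbers $z_1,\ldots,z_N$ and any $i=0,\ldots,n$,
\begin{equation} \label{eq:unb}
E\Big(\sum_{j>i} z_{F_j} \,\Big|\, \mathcal{G}_i\Big)=b_i z_{L_i}+\sum_{k>k_i} \pi_k z_k.
\end{equation}
In particular, $\sum_{j=1}^n E(z_{F_j})=\sum_{k \in U} \pi_k z_k$.
\end{prop}

\begin{proof}
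Since $\alpha_j(1-b_j)=a_j$, averaging $z_{F_j}+b_j z_{L_j}$ over the coin of step $j$ gives $(1-a_j) z_{H_j}+\pi_{k_j} z_{k_j}$. Averaging next over $H_j$, we get
\[
E\big(z_{F_j}+b_j z_{L_j}-b_{j-1} z_{L_{j-1}} \,\big|\, \mathcal{G}_{j-1}\big)=\sum_{k_{j-1}<k \leq k_j} \pi_k z_k.
\]
Take expectations given $\mathcal{G}_i$ and add over $j>i$. The terms in $b_j z_{L_j}$ telescope, and $b_n=0$.
\end{proof}

\section{Comparison of the Sampling Algorithms} \label{sec:comp}

\begin{theo}[\citealp{cha:rui:17}] \label{theo:main}
For any $\pi$ and any variable $y$, we have $V(\hat{t}_y^{ops}) \leq V(\hat{t}_y^{ms})$.
\end{theo}

\begin{proof}
Put $z_k=\check{y}_k-t_y/n$ and $d_i=E(z_{H_i})-z_{k_i}$. One of $F_i$ and $L_i$ is the fixed unit $k_i$, so the product of $z_{F_i}-z_{k_i}$ and $z_{L_i}-z_{k_i}$ is zero. The means of these two variables are $(1-\alpha_i)d_i$ and $\alpha_i d_i$. Therefore
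\begin{equation} \label{eq:duel}
\Cov(z_{F_i},z_{L_i})=-\alpha_i(1-\alpha_i)d_i^2 \leq 0.
\end{equation}
Since $F_i$ is determined by $\mathcal{G}_i$, and the last sum in (\ref{eq:unb}) is a constant, we have $\Cov(z_{F_i},\sum_{j>i} z_{F_j})=b_i \Cov(z_{F_i},z_{L_i})$. It follows that
\begin{equation} \label{eq:var}
V(\hat{t}_y^{ops})=\sum_{i=1}^n V(z_{F_i})+2\sum_{i=1}^n b_i \Cov(z_{F_i},z_{L_i}) \leq \sum_{i=1}^n E(z_{F_i}^2).
\end{equation}
By Proposition \ref{prop:unb} applied to $z^2$, the right-hand side is $\sum_{k \in U} \pi_k z_k^2$, which is (\ref{eq:ms}).
\end{proof}

\noindent The proof of the main result is now complete. Keeping the terms dropped in (\ref{eq:var}) gives the exact gain:
\begin{equation} \label{eq:gain}
V(\hat{t}_y^{ms})-V(\hat{t}_y^{ops})=\sum_{i=1}^n \left\{E(\check{y}_{F_i})-\frac{t_y}{n}\right\}^2+2\sum_{i=1}^{n-1} b_i \alpha_i(1-\alpha_i) d_i^2.
\end{equation}
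The first sum is a stratification effect, which would remain if the $F_i$ were independent with the same marginal distributions. The second sum is the further gain due to their dependence.

\medskip
\noindent The two statistical consequences obtained by \citet{cha:rui:17} follow as in their paper.

\begin{theo} \label{theo:cons}
(i) If $\sum_{k \in U} \pi_k (\check{y}_k-t_y/n)^2 \leq A_1 N^2/n$ for a constant $A_1$, then $E\{N^{-2}(\hat{t}_y^{ops}-t_y)^2\} \leq A_1/n$, so that $N^{-1}(\hat{t}_y^{ops}-t_y) \to 0$ in probability as $n \to \infty$.

\noindent (ii) For $n \geq 2$, the HH-variance estimator $v_{HH}=\frac{n}{n-1}\sum_{i=1}^n (\check{y}_{F_i}-\hat{t}_y^{ops}/n)^2$ satisfies $E(v_{HH}) \geq V(\hat{t}_y^{ops})$.
\end{theo}

\begin{proof}
The estimator is unbiased by Proposition \ref{prop:unb}, so (i) follows from Theorem \ref{theo:main} and Chebyshev's inequality. With $z_k=\check{y}_k-t_y/n$, we have $(n-1)v_{HH}=n\sum_i z_{F_i}^2-(\sum_i z_{F_i})^2$. Its expectation is $nV(\hat{t}_y^{ms})-V(\hat{t}_y^{ops})$, which is at least $(n-1)V(\hat{t}_y^{ops})$.
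\end{proof}

\noindent Both theorems remain true if the population is put in a random order, with an arbitrary distribution, before Algorithm \ref{alg:ops} is run. Given the order, the estimator has mean $t_y$ and a variance bounded by (\ref{eq:ms}), and neither $t_y$ nor (\ref{eq:ms}) depends on the order.

\medskip
\noindent The same proof covers duels arranged in a tournament. Fix a binary tree whose leaves are the units, with weights $\pi_k$, and visit the internal nodes in a fixed order, children first. At a node, two units $A$ and $B$ arrive with weights $p$ and $q$. Let $e=1$ if $p+q \geq 1$ and $e=0$ otherwise, and let $b=p+q-e$. As $p$ lies between $e$ and $b$, we can fix $\alpha \in [0,1]$ such that $p=(1-\alpha)e+\alpha b$. An independent coin gives $(F,L)=(A,B)$ with probability $1-\alpha$, and $(F,L)=(B,A)$ otherwise. The unit $F$ is selected if $e=1$ and discarded if $e=0$, while $L$ moves up with weight $b$. The weight leaving the root is $0$ or $1$, and its holder is selected in the latter case.

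\begin{prop} \label{prop:tree}
Theorem \ref{theo:main} holds for pivotal sampling on any fixed binary tree.
\end{prop}

\begin{proof}
Let $z_k=\check{y}_k-t_y/n$. The weights at each node are not random, and $e z_F+b z_L$ has mean $p z_A+q z_B$ given the earlier duels. Hence the inclusion probabilities are the $\pi_k$. Hence also, just after a duel, the conditional mean of the sum of $z$ over the later selections is $b z_L$ plus the weighted sum of $z$ over the other waiting units. These other units come from subtrees disjoint from the current one, and are independent of $F$. For the same reason $A$ and $B$ are independent, so that $E(z_F z_L)=E(z_A)E(z_B)$ and
\[
\Cov(z_F,z_L)=-\alpha(1-\alpha)\{E(z_A)-E(z_B)\}^2 \leq 0.
\]
Each selected value thus has a non-positive covariance with the sum of the later ones, and we conclude as in (\ref{eq:var}).
\end{proof}

\section{Numerical study} \label{sec:num}

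\noindent We first check (\ref{eq:gain}) on the vector $\pi=(0.5,0.8,0.4,0.7,0.6)$ considered by \citet{cha:rui:17}, for which $n=3$, $(b_1,b_2)=(0.3,0.4)$ and $(\alpha_1,\alpha_2)=(5/7,1/2)$. Take $\check{y}=(1,0,0,0,0)$. Then $\hat{t}_y^{ops}$ is Bernoulli with variance $1/4$, and $\hat{t}_y^{ms}$ is binomial with variance $5/12$, so the gain is $1/6$. On the other hand, the means $E(\check{y}_{F_i})$ are $28/98$, $15/98$ and $6/98$, and $(d_1,d_2)=(1,15/49)$. The right-hand side of (\ref{eq:gain}) is indeed
\[
\left(\frac{1045}{9604}-\frac{1}{12}\right)+\frac{1356}{9604}=\frac{1}{6}.
\]

\noindent The second example shows that the inequality may fail if the pairings depend on the outcomes of earlier duels. Take $N=6$ and $\pi_k=1/3$, with $\check{y}_k=1$ for odd $k$ and $\check{y}_k=0$ for even $k$, so that $V(\hat{t}_y^{ms})=1/2$. The duels $\{1,2\}$ and $\{3,4\}$ leave two units $A$ and $B$ of weight $2/3$, whose values $X=\check{y}_A$ and $Y=\check{y}_B$ are independent Bernoulli variables with parameter $1/2$. Let $A$ meet the unit of $\{5,6\}$ of opposite parity, and let $B$ meet the other one. Each of these two duels selects one unit. Given $(X,Y)$, the selected values are independent, with means $(1+X)/3$ and $(X+2Y)/3$. They are therefore Bernoulli variables with parameter $1/2$ and covariance $1/36$, and the HT-estimator has variance $5/9>1/2$.

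\end{document}
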